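# Identifying unlabelled mixtures of linear causal models with wild disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

LiNGAM recovers a linear causal model from observational data, provided that every observation comes from the same model. We consider data pooled, without labels, from an unknown finite number of classes, each with its own causal order, coefficients and disturbance distributions. Non-gaussianity is then insufficient, but we prove that a stronger nonparametric condition is enough. Suppose that (a) the coefficient matrices are distinct, (b) the disturbance densities are piecewise continuously differentiable, and (c) each density is *wild*, meaning that it is not pieced together from meromorphic solutions of algebraic differential equations. Then, among all mixtures that satisfy (b) and produce the observed distribution, the true one is the unique one with the fewest classes. This holds for two or more variables and any number of classes, with no separation between the classes. It also holds for mixtures of ICA models. Conditions (b) and (c) may be placed on characteristic functions instead, and in that form, with finite means, we obtain a consistent estimator. The proof rests on a general linear independence theorem for products of ridge functions.

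## 1 INTRODUCTION

Shimizu et al. (2005) showed that a linear acyclic causal model with independent non-gaussian disturbances, a LiNGAM, is determined by the distribution of the observed variables. Their argument uses the identifiability of independent component analysis (ICA) (Comon 1994), which comes from the theorem of Darmois (1953) and Skitovich (1953). They require all data vectors to share one causal order, one set of coefficients and one set of disturbance distributions.

This requirement often fails. Patients have undiagnosed subtypes, and markets switch between regimes. One variable may drive another in part of the sample and be driven by it in the rest. Can the separate causal models be recovered when we do not know which observation belongs to which?

Shimizu and Hyvärinen (2008) proposed fitting a mixture of LiNGAMs, building on the ICA mixtures of Lee et al. (2000). Zhu and Hunter (2019) formulated the nonparametric ICA mixture and stated its identifiability as an open problem. The closest results known to us assume away part of the difficulty. For mixtures of product distributions (Hall and Zhou 2003; Allman et al. 2009), the independent coordinates are known and common to all classes. For mixtures of regressions (Hunter and Young 2012; Kitamura and Laage 2018), the direction of the regression is given. Varambally et al. (2023) treat, among other cases, mixtures of linear models with gaussian noise of equal variances. Mesters et al. (2026) weaken the independence of the disturbances but keep a single coefficient matrix.

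The obstacle is that the Darmois–Skitovich argument begins by taking the logarithm of a product, whereas a mixture is a sum of products. Here we prove a theorem that applies to such sums. It identifies the number of classes, their weights, all their causal models and all their disturbance distributions, under an explicit condition on the disturbances. The condition holds, for example, for lognormal variables and for gamma variables of non-integer shape. The classes may overlap completely, differ in a single coefficient, and greatly outnumber the variables. The condition excludes some familiar laws, including the exponential, Laplace and uniform, and we show that these three do give ambiguous mixtures.

Section 2 describes the model and section 3 gives the identification results. Section 4 turns them into an estimator, and section 5 allows confounders within the classes. Section 6 examines the assumptions and section 7 concludes. The longer proofs are in the appendices.

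## 2 MIXTURES OF LINEAR CAUSAL NETWORKS

Let the data vectors $\mathbf x\in\mathbb R^n$, $n\ge2$, be generated independently in the following way:

1. A class $k\in\{1,\dots,K\}$ is drawn with probability $\pi_k>0$. Neither $k$ nor $K$ is observed.

2. The variables satisfy $\mathbf x=\mathbf B_k\mathbf x+\mathbf e$, where $\mathbf B_k$ is strictly lower triangular in some ordering of the variables. The ordering may depend on $k$.

3. Given $k$, the disturbances $e_1,\dots,e_n$ are independent, with densities $f_{k1},\dots,f_{kn}$. Constant terms are absorbed into the disturbances.

We call this a *mixture*. Let $\mathbf w_{ki}$ be the rows of $\mathbf I-\mathbf B_k$, let $\mathbf a_{ki}$ be the columns of its inverse, and let $\varphi_{ki}$ be the characteristic function of $f_{ki}$. The density and characteristic function of $\mathbf x$ are

$$
p(\mathbf x)=\sum_k\pi_k\prod_i f_{ki}(\mathbf w_{ki}\cdot\mathbf x),\qquad
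\varphi(\mathbf t)=\sum_k\pi_k\prod_i\varphi_{ki}(\mathbf a_{ki}\cdot\mathbf t).\tag{1}
$$

We treat the two expressions together. The *profiles* $g_{ki}$ are either all the $f_{ki}$ or all the $\varphi_{ki}$, the choice being made once for the whole model.

To see that non-gaussianity is not enough, let $x_1,x_2$ be independent standard exponentials and let $b>0$. On the part of the positive quadrant where $x_2>bx_1$, their density is

$$
e^{-(1+b)x_1}\,e^{-(x_2-bx_1)}.\tag{2}
$$

Up to normalization, this is a LiNGAM with $x_2=bx_1+e_2$. The rest of the quadrant carries a LiNGAM with $x_1=x_2/b+e_1$. Thus two unrelated variables look exactly like a population in which one always causes the other, with any value of $b$. (For $b=1$ this is the representation of exponential order statistics in Rényi 1953.)

We now state the condition that rules this out. Call a function $\mu$ *classical* if it is meromorphic on all of $\mathbb C$ and satisfies $P(\mu,\mu',\dots,\mu^{(r)})=0$ for some non-zero polynomial $P$ with constant coefficients. Such an equation exists exactly when $\mathbb C(\mu,\mu',\dots)$ has finite transcendence degree over $\mathbb C$ (see Rubel 1989). Hence the classical functions form a field $\mathcal M$, closed under differentiation and invertible affine changes of variable.

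A function $g:\mathbb R\to\mathbb C$ is *regular* if it is $C^1$ on an open set whose complement has measure zero. We identify functions that agree almost everywhere, and all intervals are open and non-empty. A regular $g$ is *tame* if every interval contains a subinterval on which $g$ agrees with a classical function. Otherwise it is *wild*. The tame functions form a vector space. Our assumption is:

> **(W)** For each matrix $\mathbf B$ and each $i$, no non-trivial linear combination of the profiles $g_{ki}$ with $\mathbf B_k=\mathbf B$ is tame.

When the $\mathbf B_k$ are distinct, (W) just says that every profile is wild.

Tameness is a severe restriction, since each piece of a tame function is specified by finitely many numbers. The following densities are wild, because their analytic continuations have branch points:

- gamma, Weibull and beta densities with a non-integer shape parameter;
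- lognormal densities;
- Student densities whose degrees of freedom are not an odd integer;
- the density of $\operatorname{sign}(z)|z|^a$ for standard gaussian $z$, when $a>0$ and $1/a$ is not an integer.

The last family covers the simulations of Shimizu et al. (2005), except for the endpoint $a=0.5$.

The following characteristic functions agree with a classical function on no interval at all:

- those of gamma laws of non-integer shape, and of symmetric stable laws of index other than 1 and 2, again because of branch points;
- that of the Gumbel law, $\Gamma(1-it)$, by Hölder's theorem that $\Gamma$ satisfies no algebraic differential equation;
- that of any law on $[0,\infty)$ with finite mean and no exponential moment.

In the last case the function is holomorphic in the upper half-plane and continuous up to the real line. Agreement with a meromorphic function on an interval would therefore make it analytic at zero, which would give an exponential moment.

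## 3 MODEL IDENTIFICATION USING RIDGE FUNCTIONS

In our main result, the competing mixture is not required to satisfy (W).

**Theorem 1** *Suppose that two mixtures with regular profiles have the same distribution, and that the first has $K$ classes.*

*(a) If a class of the first mixture shares its matrix with no other class and has at most one tame profile, then its matrix occurs in the second mixture.*

*(b) If the first mixture satisfies (W), then every matrix occurs in the second at least as often as in the first. In particular, the second has at least $K$ classes.*

*(c) Suppose that the first mixture satisfies (W), and that either its matrices are distinct or $n\ge3$. If the second has exactly $K$ classes, then the two have the same weights, matrices and disturbance distributions, up to relabelling the classes.*

*The same holds for ICA mixtures, in which $\mathbf I-\mathbf B_k$ is replaced by an arbitrary invertible matrix, up to the order and scaling of the sources in each class.*

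So the distribution determines the effect of any intervention that leaves the class unchanged, as well as the posterior class probabilities of each observation. If the profiles are characteristic functions and $\mathbf x$ has a finite mean, both mixtures are automatically regular. The uniqueness in (c) then holds among all mixtures.

The proof uses a result about *ridge functions*, that is, functions of a single linear form. Let $\mathcal R$ be the ring generated by the functions $\mu(\ell z)$, where $\mu\in\mathcal M$ and $\ell$ is a non-zero real linear form on $\mathbb R^n$. A tuple $(u_1,\dots,u_d)$ of $C^1$ functions on an interval is *free* if no combination $\sum_a\mu_au_a$, with $\mu_a\in\mathcal M$ not all zero, vanishes on a subinterval. Identities are always understood away from poles.

**Theorem 2** *Let $\ell_1,\dots,\ell_N$ be non-zero, pairwise non-parallel real linear forms on $\mathbb R^n$, $n\ge2$. Let $U$ be a non-empty convex open set, and let $u_j=(u_{j1},\dots,u_{jd_j})$ be free on $\ell_j(U)$. If*

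$$
\sum_\alpha a_\alpha(z)\prod_{j=1}^N u_{j\alpha_j}(\ell_jz)=0\quad\text{on }U,\qquad a_\alpha\in\mathcal R,\tag{3}
$$

*where $\alpha$ ranges over the multi-indices with $1\le\alpha_j\le d_j$, then every $a_\alpha$ is zero.*

In other words, every polynomial identity between $C^1$ ridge functions follows locally from identities between classical functions and relations within single directions. Particular identities, such as $f(x+y)g(x-y)=\sum_j\phi_j(x)\psi_j(y)$, have been studied in their own right (Rochberg and Rubel 1992; Bonk 1997). Theorem 2 allows any number of terms and directions and needs no non-degeneracy assumption. It is proved in Appendix A.

To apply it, let $\mathcal G$ be the space of regular integrable functions if the profiles are densities. If they are characteristic functions, let it be the space of regular continuous functions vanishing at infinity. Write $\bar g$ for the class of $g\in\mathcal G$ modulo tame functions. On the algebraic tensor product $\mathcal G^{\otimes n}$, let $Q_i$ apply the map $g\mapsto\bar g$ in every slot except slot $i$.

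A *frame* is a basis $\ell_1,\dots,\ell_n$ of linear forms. Two frames are *equivalent* if they differ only in order and scaling. In a given frame, a tensor $F=\sum_s g_{s1}\otimes\dots\otimes g_{sn}$ defines the function $\sum_s\prod_ig_{si}(\ell_iz)$.

**Proposition 3** *Attach a tensor in $\mathcal G^{\otimes n}$ to each of finitely many inequivalent frames. If the resulting functions sum to zero almost everywhere, then $Q_iF=0$ for each of these tensors $F$ and each $i$.*

This is proved in Appendix B.

Proof of Theorem 1: By (1), each class defines a frame, given by the $\mathbf w_{ki}$ or by the $\mathbf a_{ki}$. Its equivalence class determines $\mathbf I-\mathbf B_k$ up to permuting and rescaling rows. Only the identity permutation of the rows of $\mathbf I-\mathbf B_k$ leaves no zero on the diagonal (Shimizu et al. 2005, Lemma 1). So distinct matrices give inequivalent frames. For ICA mixtures, we instead choose one matrix for each equivalence class and reorder and rescale the sources accordingly.

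Put
$$F_{\mathbf B}=\sum_{k:\mathbf B_k=\mathbf B}\pi_k\,g_{k1}\otimes\dots\otimes g_{kn},$$
and define $F'_{\mathbf B}$ likewise for the second mixture. Proposition 3 gives

$$
Q_iF_{\mathbf B}=Q_iF'_{\mathbf B}\quad\text{for all }\mathbf B\text{ and }i.\tag{4}
$$

For (a), choose $i$ so that the profiles in all other slots are wild. The left side of (4) is then non-zero, so $F'_{\mathbf B}\ne0$.

For (b), let $\mathbf B$ occur $r$ times in the first mixture. Passing to the quotient in the remaining slot gives

$$
\sum_{k:\mathbf B_k=\mathbf B}\pi_k\bigotimes_i\bar g_{ki}=\sum_{l:\mathbf B'_l=\mathbf B}\pi'_l\bigotimes_i\bar g'_{li}.\tag{5}
$$

By (W), the $r$ factors on the left are linearly independent in each slot. Viewed as a matrix, with slot 1 against the others, the left side has rank $r$. So the right side has at least $r$ terms.

For (c), it has exactly $r$ terms, and the second mixture contains no other matrices. A sum of $r$ product tensors of order $n\ge3$, with linearly independent factors in each slot, has no other expression as a sum of $r$ product tensors (Kruskal 1977; see Rhodes 2010 for arbitrary fields). For $r=1$ this is true for every $n$. After relabelling, therefore, $\bar g'_{ki}=\rho_{ki}\bar g_{ki}$ with $\rho_{ki}\neq0$. Substituting in (4) and using linear independence in the slots $j\ne i$, we get

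$$
\pi_kg_{ki}=\pi'_k\Big(\prod_{j\ne i}\rho_{kj}\Big)g'_{ki}.
$$

Proportional densities are equal, and so are proportional characteristic functions. Hence $g'_{ki}=g_{ki}$ for all $i$. Then every $\rho_{ki}=1$, and $\pi'_k=\pi_k$. ∎

## 4 MIXTURE DISCOVERY PROCEDURE

Theorem 1 suggests choosing the smallest mixture that fits the data. Let $d(P,P')$ be the distance between the characteristic functions of $P$ and $P'$ in $L^2$ of the standard gaussian measure.

---

Mixture discovery procedure

1. From $m$ data vectors, form the empirical distribution $P_m$.

2. Find the least $\widehat K$ for which some mixture with $\widehat K$ classes lies within distance $m^{-1/4}$ of $P_m$.

3. Return any such mixture.

---

No bounds are placed on the fitted coefficients or weights, and no smoothness on the fitted densities.

**Theorem 4** *Suppose that $\mathbf x$ has a finite mean and that (W) holds for the characteristic functions. If $n=2$, suppose also that the $\mathbf B_k$ are distinct. Then, almost surely, $\widehat K=K$ for all large $m$. After relabelling, the fitted weights and matrices converge to the true ones, and the fitted disturbance distributions converge weakly to the true ones.*

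The proof is in Appendix C. Step 2 is a non-convex search, and we make no claim about its cost.

## 5 UNOBSERVED CONFOUNDERS WITHIN CLASSES

A LiNGAM with hidden linear confounders is an ICA model with more sources than variables. For a single population, the directions of the mixing columns are identifiable (Eriksson and Koivunen 2004), and causal conclusions are drawn from them (Hoyer et al. 2008). Theorem 2 allows more directions than variables, so it applies here too.

Let class $k$ generate $\mathbf x=\mathbf A_k\mathbf s+\boldsymbol\eta$. The matrix $\mathbf A_k$ has any finite number of non-zero, pairwise non-parallel columns. The sources $s_j$ are independent, and $\boldsymbol\eta$ is an independent gaussian vector, possibly degenerate. All these distributions may depend on $k$. Let $S_k$ be the set of lines spanned by the columns of $\mathbf A_k$.

**Theorem 5** *Consider finite mixtures of this kind in which no $S_k$ is contained in that of another class, and every source has a regular characteristic function that agrees with a classical function on no interval. Two such mixtures with the same distribution have the same number of classes and the same sets $S_k$.*

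Proof: Fix a class $k$ of the first mixture, and subtract the two characteristic functions of $\mathbf x$. The gaussian factors lie in $\mathcal R$. Apply Lemma A of Appendix A to each line in turn. On a small convex open set, we obtain for each line a free tuple that spans over $\mathcal M$ all the source characteristic functions attached to it. We can take its first entry to be 1 and, for lines in $S_k$, its second entry to be the function belonging to class $k$.

Consider the coefficient in (3) whose index is 2 on $S_k$ and 1 elsewhere. Class $k$ contributes a non-zero term. A class whose set of lines does not contain $S_k$ contributes nothing. By Theorem 2, some class $l$ of the second mixture has $S'_l\supseteq S_k$. By symmetry, $S'_l\subseteq S_{k'}$ for some $k'$. Hence $k'=k$ and $S'_l=S_k$. Exchanging the mixtures completes the proof. ∎

## 6 EXAMINING THE ASSUMPTIONS

In example (2), preferring fewer classes would select the independent model. The next example shows that this preference cannot replace (W). Take

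$$r_1=(1,0),\quad r_2=(0,1),\quad r_3=(-1,2),\quad r_4=(-1,1).$$

Let $E_{ab}$ be the function $e^{-x_1-2x_2}$ restricted to the cone spanned by $r_a$ and $r_b$. Up to normalization, it is the density of $sr_a+s'r_b$ for independent exponentials $s,s'$. The four rays are in angular order, so $E_{13}+E_{24}=E_{14}+E_{23}$ almost everywhere. The following mixtures therefore have the same distribution:

| | Class 1 | Class 2 | Weights |
|---|---|---|---|
| First mixture | $x_1=-x_2/2+e_1$ | $x_2=-x_1+e_2$ | $4/7,\ 3/7$ |
| Second mixture | $x_1=-x_2+e_1$ | $x_2=-2x_1+e_2$ | $6/7,\ 1/7$ |

They have no matrix in common. One class does not suffice: the support would force the mixing directions $r_1,r_4$, and the density is not a product in those coordinates.

For a pair of gamma variables, our condition is exact.

**Corollary 6** *The law of two independent gamma variables is a finite mixture of LiNGAMs that each contain an edge if and only if both shape parameters are integers.*

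Proof: If a shape is not an integer, Theorem 1(a) for characteristic functions shows that $\mathbf B=\mathbf 0$ occurs in every representation. If both are integers, write $x_2=x_1+(x_2-x_1)$ on the region $x_2>x_1$ and expand the power of $x_2$ in the density. This gives a positive combination of LiNGAMs with the edge $x_1\to x_2$. The region $x_1>x_2$ is symmetric. ∎

Laplace variables are ambiguous too, by applying (2) in each quadrant. For uniform disturbances, consider the uniform law on the hexagon $|x_1|,|x_2|,|x_1-x_2|\le1$. Splitting it according to which of $0,x_1,x_2$ is smallest gives three LiNGAMs. Splitting it according to which is largest gives three LiNGAMs with different disturbance distributions.

We do not claim that every tame law produces an ambiguity. Finally, the proviso for $n=2$ in Theorem 1(c) reflects the known non-uniqueness of bivariate mixtures of products in one frame (Hall and Zhou 2003).

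## 7 CONCLUSIONS AND FUTURE WORK

Linear causal discovery does not need a homogeneous sample. If finitely many populations have distinct coefficient matrices and regular, wild disturbances, then the pooled distribution determines all of their causal models, even from two variables.

Three questions remain. The first is to decide which tame laws are really ambiguous; the logistic law is one that we do not settle. The second is to remove the regularity required of competing densities, which would extend Theorem 4 to the density form of (W). The third is to find convergence rates and efficient algorithms. Rates will need a quantitative form of (W), since wild laws can lie arbitrarily close to the examples of section 6.

## A PROOF OF INDEPENDENCE OF RIDGE PRODUCTS

Here we prove Theorem 2. We first show that a minimal counterexample is non-degenerate, and then that its functions are classical. The second part adapts three known devices: gaining derivatives by integration (Járai 2005), eliminating directions by differentiation as in the Darmois–Skitovich argument, and continuing a function through a contracting functional equation (Poincaré 1890).

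**Lemma A** *Given finitely many $C^1$ functions on an interval, there is a subinterval on which some of them form a free tuple that spans the rest over $\mathcal M$. Any given free subtuple can be included.*

Proof: Starting from the given subtuple, consider the functions one at a time. Add a function if the tuple stays free. Otherwise there is a relation on a subinterval, in which the new function has a non-zero coefficient. Pass to that subinterval and solve for the function. ∎

Write $A(z;v_1,\dots,v_N)=\sum_\alpha a_\alpha(z)\prod_jv_{j\alpha_j}$. After rescaling, we identify each $\ell_j$ with a unit vector. We may assume $N\ge2$, by adding a form with the tuple $(1)$.

Suppose the theorem fails for these forms, and take a counterexample with $\sum_jd_j$ minimal. It remains a minimal counterexample when $U$ is replaced by a smaller convex open set. We shrink $U$ freely, in particular to avoid the poles of the classical functions in use.

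**Step 1: There is no classical null vector.** We claim that substituting $v(\ell_jz)$ in slot $j$ of $A$, for a non-zero $v\in\mathcal M^{d_j}$, never gives the zero form in the other slots.

Suppose it does. After reordering and scaling, $v_{d_j}=1$. If $d_j=1$, then $A=0$, a contradiction. Otherwise, (3) still holds with $u_j$ replaced by $u_j-u_{jd_j}v$. The last entry of this tuple is zero and the remaining entries are free. The restriction of $A$ to the first $d_j-1$ coordinates of slot $j$ is non-zero, because those coordinate vectors together with $v$ form a basis. This is a smaller counterexample, which proves the claim.

**Step 2: The cofactors are independent.** Shrink $U$ so that no $u_{j1}$ vanishes, and divide each tuple by its first entry. This preserves freeness and (3), so we may write $u_j=(1,h_j)$. Call $j$ *active* if $d_j\ge2$. Some index is active, since otherwise (3) says that $A=0$. For active $j$, equation (3) reads

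$$
c_j(z)+C_j(z)^Th_j(\ell_jz)=0.\tag{6}
$$

Here $c_j$ and the vector $C_j\in\mathbb C^{d_j-1}$ are polynomials over $\mathcal R$ in the entries of the $h_p(\ell_pz)$, $p\ne j$.

Consider a cylinder $\{t\ell_j+y:t\in J,\ y\in D\}$ with compact closure in $U$, where $J$ is an interval and $D$ is an open ball in $\ell_j^\perp$. Let $\psi$ be smooth, positive on $D$ and zero elsewhere. Put

$$
G(t)=\int\psi(y)\,\overline{C_j(t\ell_j+y)}\,C_j(t\ell_j+y)^T\,dy,
$$

where the bar now denotes complex conjugation. We claim that, for every such cylinder, $G(t)$ is invertible for some $t\in J$.

Suppose not. On a subinterval $G$ has constant rank and a nowhere zero $C^1$ null vector $w(t)$. Then $C_j^Tw=0$ on the corresponding cylinder, so (3) holds there with $(0,w)$ in place of $u_j$. By Lemma A, on a further subinterval,

$$(0,w)=\sum_{a=1}^{d'}\tilde u_av_a,$$

where $\tilde u$ is a free subtuple of $w$, $1\le d'<d_j$, and the $v_a\in\mathcal M^{d_j}$ are non-zero. Composing slot $j$ of $A$ with the matrix whose columns are the $v_a(\ell_jz)$ gives a form over $\mathcal R$. It is non-zero by Step 1. With $\tilde u$ it forms a smaller counterexample, which proves the claim.

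**Step 3: Smoothness.** Suppose that all $h_p$ are $C^r$, with $r\ge1$. For an active $j$, choose a cylinder on which $G(t)$ is invertible throughout. Differentiating (3) in the direction $\ell_j$ gives, at $z=t\ell_j+y$,

$$
C_j(z)^Th_j'(t)=-A_0(z)-\sum_{p\ne j}\langle\ell_p,\ell_j\rangle\,C_p(z)^Th_p'(\ell_pz).
$$

The sum is over active $p$, and the $C^r$ function $A_0$ comes from differentiating the coefficients. Multiply by $\psi\overline{C_j}$ and integrate over $y$. The left side becomes $G(t)h_j'(t)$.

In term $p$ on the right, choose $\zeta\in\ell_j^\perp$ with $\ell_p\zeta=\langle\ell_p,\ell_j\rangle$. This is possible because the two forms are not parallel. After the substitution $y=y'-t\zeta$, the argument of $h_p'$ is $\ell_py'$, which does not depend on $t$. The product of the other factors is $C^r$ and compactly supported in $y'$. So the right side is $C^r$ in $t$. Since $G$ is also $C^r$, the function $h_j$ is $C^{r+1}$ on $J$.

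Replace $U$ by the cylinder and repeat for the other indices. Let $s=\max_jd_j$. After finitely many rounds, we may assume that all $h_j$ are $C^{Ns}$.

**Step 4: Independence holds at each point.** Fix an active $j$, and let $\partial^\gamma$ denote partial derivatives along $\ell_j^\perp$. Let $E_r(z)$ be the span of the vectors $\partial^\gamma C_j(z)$ with $|\gamma|\le r$. Shrink $U$ so that $E_0,\dots,E_s$ have constant dimensions. These dimensions are at most $s-1$, so $E_r=E_{r+1}$ for some $r<s$.

Along a segment on which $\ell_jz$ is constant, let $M$ be the matrix with columns $\partial^\gamma C_j$, $|\gamma|\le r$. The columns of $M'$ lie in the range of $M$, so $M'=M(M^+M')$. The pseudoinverse $M^+$ is continuous because the rank is constant. This linear differential equation shows that the range $E_r$ is constant along the segment.

If $E_r$ were a proper subspace, the entries of $C_j$ would thus be linearly dependent on every slice $\ell_jz=t$ of $U$, contrary to Step 2. Doing this for each active $j$, we obtain

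$$
\operatorname{span}\{\partial^\gamma C_j(z):|\gamma|<s\}=\mathbb C^{d_j-1}\quad\text{for all }z\in U.\tag{7}
$$

**Step 5: A closed system of differential equations.** Let $S=(N-1)s$, and let $Y(z)$ list all entries of the $h_p^{(r)}(\ell_pz)$ with $r<S$. Fix an active $j$. For each $p\ne j$, choose $\xi_p$ with $\ell_p\xi_p=0$ and $\ell_j\xi_p=1$. Apply to (3) the operator

$$\partial^\gamma\prod_{p\ne j}\partial_{\xi_p}^{\,s},\qquad|\gamma|<s.$$

In the Leibniz expansion, a slot $p\ne j$ is annihilated by $\partial_{\xi_p}$, so it receives at most $S-s+|\gamma|<S$ derivatives. Slot $j$ is annihilated by the derivatives in $\partial^\gamma$, and receives $S$ derivatives only when all the $\partial_{\xi_p}$ fall on it. Hence

$$
\big(\partial^\gamma C_j(z)\big)^Th_j^{(S)}(\ell_jz)=P_{j\gamma}(z,Y(z)),
$$

where $P_{j\gamma}$ is a polynomial in $Y$ over $\mathcal R$. The entries of $\partial^\gamma C_j$ are such polynomials too. Fix $z_0\in U$. By (7) and Cramer's rule, near $z_0$,

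$$
h_j^{(S)}(\ell_jz)=R_j(z,Y(z)),\tag{8}
$$

where $R_j$ is rational in $Y$ over $\mathcal R$, with denominator non-zero at $(z_0,Y(z_0))$.

Restrict to a line through $z_0$ on which no $\ell_j$ is constant. By (8), $Y$ solves a first-order ordinary differential system with holomorphic right side. So each $h_j$ is analytic near $\ell_jz_0$.

Now consider the field of meromorphic germs at $z_0$ generated over $\mathbb C$ by $Y$ and by the finitely many functions $\mu(\ell z)$ occurring in $A$, together with all derivatives of the latter. It has finite transcendence degree, and by (8) it is closed under differentiation. Therefore every entry of every $h_j$ satisfies an algebraic differential equation.

**Step 6: Continuation to the plane.** Translate so that $z_0=0$. Choose $\kappa\in(0,1)$ with $|\langle\ell_p,\ell_j\rangle|\le\kappa$ whenever $p\ne j$. Suppose that the germs of all $h_p$ extend meromorphically to the disc $|t|<R$. By Step 5, this holds for some $R>0$.

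Fix an active $j$. By (7), the values of $C_j$ on any neighbourhood of $0$ in $\ell_j^\perp$ span $\mathbb C^{d_j-1}$. Choose points $y_1,\dots,y_{d_j-1}\in\ell_j^\perp$ such that the $C_j(y_a)$ form a basis. Take them within the neighbourhood where Step 5 gives analyticity, and with $|y_a|<(1-\kappa)R/2$. For small real $t$, equation (6) gives

$$
C_j(t\ell_j+y_a)^Th_j(t)=-c_j(t\ell_j+y_a),\qquad a=1,\dots,d_j-1.
$$

For $p\neq j$, the argument of $h_p$ here has modulus less than $\kappa|t|+(1-\kappa)R/2$. So the coefficients and right sides are meromorphic for $|t|<R(1+\kappa)/(2\kappa)$. The determinant is non-zero at $t=0$. Cramer's rule therefore extends $h_j$ meromorphically to this larger disc.

Since $(1+\kappa)/(2\kappa)>1$, iteration extends all the germs to $\mathbb C$. The equations found in Step 5 persist under continuation, so the extensions are classical. For an active $j$, this contradicts the freeness of $(1,h_j)$. ∎

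## B PROOF OF SEPARATION OF FRAMES

Theorem 2 is local. To recover whole profiles, including their tame parts, we also need the following global fact.

**Lemma B** *Let $W_b$, indexed by finitely many distinct $b\in\mathbb R^{n-1}$, be finite-dimensional subspaces, all of $L^1(\mathbb R)$ or all of $C_0(\mathbb R)$. For almost every $x\in\mathbb R^{n-1}$, the relation $\sum_bw_b(\,\cdot-b\cdot x)=0$ with $w_b\in W_b$ forces every $w_b=0$.*

Proof: The unit spheres of the $W_b$ are compact. So their elements have uniformly small norm outside a large interval $[-\rho,\rho]$. Choose $x_0$ such that the numbers $b\cdot x_0$ are more than $2\rho$ apart. A non-zero $w_b$ of largest norm then cannot be cancelled on the interval of radius $\rho$ about $b\cdot x_0$. Hence the conclusion holds at $x_0$.

Choose bases of the $W_b$, translate them by $b\cdot x$, and convolve with a gaussian density. This convolution is injective and produces entire functions. At $x=x_0$ the resulting functions are linearly independent, so their values at suitable fixed points form an invertible square matrix. The determinant is real analytic in $x$, hence non-zero almost everywhere. ∎

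Proof of Proposition 3: Rescale so that parallel forms in different frames are equal, which does not affect tameness. Fix one frame $\ell_1,\dots,\ell_n$ with tensor $F$. By symmetry we may take $i=n$. Use the coordinates $x_j=\ell_jz$ for $j<n$, and $y=\ell_nz$.

For $j<n$, let $V_j$ be the finite-dimensional span of all factors attached to $\ell_j$ in any frame. Call an interval *admissible for $j$* if it carries a free tuple $u_j$, with $u_{j1}=1$, such that

$$
g=\sum_a\lambda_{ja}(g)\,u_{ja}\quad\text{for all }g\in V_j,
$$

where the $\lambda_{ja}(g)\in\mathcal M$ have no poles in the interval. The maps $\lambda_{ja}$ are linear, by freeness. By regularity and Lemma A, every interval contains an admissible one.

Let $X$ be a product of admissible intervals. On $X\times\mathbb R$, the assumed identity becomes

$$
\sum_\alpha H_\alpha(x,y)\prod_{j<n}u_{j\alpha_j}(x_j)=0,
$$

where a term not involving $\ell_j$ is assigned $\alpha_j=1$. Each $H_\alpha$ is a sum of products of classical functions of the $x_j$ and factors attached to the other forms.

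Let $O\subseteq X\times\mathbb R$ be an open set of full measure on which all factors are $C^1$. In any ball in $O$, apply Lemma A to each of the other forms in turn, including the constant 1. This gives a convex open subset on which the identity has the form (3). By Theorem 2, every $H_\alpha$ vanishes on that subset. So $H_\alpha$ vanishes on a dense subset of $O$, and by continuity on all of $O$.

Now take $\alpha$ with every $\alpha_j\ge2$. Only frames containing all of $\ell_1,\dots,\ell_{n-1}$ contribute to $H_\alpha$. The remaining form of such a frame is a multiple of $y-b\cdot x$. Different frames have different $b$, and our fixed frame has $b=0$. Thus

$$
H_\alpha(x,y)=\sum_bw_{b,x}(y-b\cdot x),
$$

where $w_{b,x}$ lies in a fixed finite-dimensional subspace of $\mathcal G$ and depends continuously on $x$. By Fubini's theorem and Lemma B, $w_{0,x}=0$ for almost every $x\in X$, and hence for every $x\in X$. Explicitly,

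$$
(\theta_1\otimes\dots\otimes\theta_{n-1}\otimes\mathrm{id})F=0,\qquad\theta_j(g)=\lambda_{j\alpha_j}(g)(x_j).\tag{9}
$$

The admissible interval, the index $\alpha_j\ge2$ and the point $x_j$ can be chosen independently for each $j$. Let $\Theta_j$ be the resulting set of functionals on $V_j$. If all of them annihilate $g$, then $g=\lambda_{j1}(g)$ on every admissible interval, so $g$ is tame. Since $V_j$ is finite-dimensional, the span of $\Theta_j$ contains every functional that vanishes on the tame elements of $V_j$. By multilinearity, (9) holds for all such functionals. This says that $Q_nF=0$. ∎

## C PROOF OF CONSISTENCY

Let $P$ be the true distribution. The empirical characteristic function is an average of $m$ independent unit vectors in a Hilbert space, so $\mathbb E\,d(P_m,P)\le m^{-1/2}$. The bounded differences inequality gives

$$\Pr\{d(P_m,P)>m^{-1/2}+\tau\}\le e^{-m\tau^2/2}.$$

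Hence, almost surely, $d(P_m,P)\le m^{-1/4}$ for all large $m$. We work on this event. The true mixture is eventually feasible, so $\widehat K\le K$. The fitted distributions converge to $P$ in $d$. They also converge weakly, because every subsequence has a further one along which their characteristic functions converge to that of $P$ almost everywhere.

Take any subsequence. Pass to a further one along which $\widehat K$ is constant, each fitted class has a fixed causal order, and the weights converge to limits $\pi'_l$. The laws of the classes with $\pi'_l>0$ are tight, since the mixtures are tight. We may therefore assume that they converge to laws $P'_l$, and then $P=\sum_l\pi'_lP'_l$. Since $\pi'_lP'_l\le P$, each $P'_l$ has a density and a finite mean.

For such a class, normalize the rows of $\mathbf I-\widehat{\mathbf B}_l$ to unit length, and pass to a subsequence along which the normalized matrix converges to $\mathbf W'_l$. Independence is preserved under weak limits, so the coordinates of $\mathbf W'_l\mathbf x$ are independent under $P'_l$. None is constant, because $P'_l$ has a density. A non-trivial linear combination of independent non-constant variables cannot vanish, so $\mathbf W'_l$ is invertible.

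The matrix $\mathbf W'_l$ is also triangular in the fixed causal order, so its diagonal has no zeros. Dividing each row by its diagonal entry shows that $\widehat{\mathbf B}_l$ converges to an acyclic matrix $\mathbf B'_l$. The fitted disturbance laws converge to those of the coordinates of $(\mathbf I-\mathbf B'_l)\mathbf x$ under $P'_l$. These have densities and finite means, so their characteristic functions are $C^1$.

We have thus represented $P$ as a mixture with regular profiles and at most $\widehat K\le K$ classes. By Theorem 1(b), $\widehat K=K$ and all limiting weights are positive. By Theorem 1(c), the limit is the true mixture up to relabelling. Every subsequence has a further subsequence with this property, and Theorem 4 follows. ∎
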